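\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ARE}{\operatorname{ARE}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{The worst-case efficiency of score matching\\ for the Bingham distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score matching fits the Bingham distribution by solving linear equations,
at some cost in efficiency. We determine how large this cost can be. On
the unit sphere in $\mathbb{R}^q$, $q\ge3$, the asymptotic efficiency
relative to maximum likelihood exceeds $2/q$ for every parameter value and
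every contrast, and $2/q$ is the exact infimum. On the ordinary sphere the
answer is therefore two thirds. The least favourable distributions are
girdles concentrated about a great circle. The decline with dimension can
be avoided: after the equations are weighted by the eigenvalues of the
sample scatter matrix, they remain linear and the efficiency is bounded
below by an absolute constant.
\end{abstract}

Some key words: Asymptotic relative efficiency, axial data, girdle
distribution, hybrid estimator, log-concavity, Stein identity.

\section{Introduction}
\label{sec:intro}
\citet{MKL16} developed the score matching estimator of \citet{Hyv05} for
directional models, together with a hybrid version in which the
orientation is estimated first from sample moments. They found the
asymptotic efficiency in one case, the von Mises distribution, where it
dips to about 78\% and returns to 100\% under high concentration. The
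distribution of \citet{Bin74} is the standard model for axes, and its
normalizing constant is more troublesome. How much information can be lost
by fitting it in this way?

Existing theory does not settle the question. \citet{FGS24} give the
asymptotic variance of a related estimator for the von Mises-Fisher
distribution. The general bounds of \citet{KHR22}, and those of
\citet{Pab23} for polynomial models on Euclidean space, deteriorate as the
parameter grows. \citet{NY26} characterize full efficiency, and both they
and \citet{KW26} show how to reduce the variance, but these results do not
give a guarantee over the whole parameter space.

Theorem \ref{th:main} below gives the exact worst-case efficiency for the
Bingham family in every dimension $q\ge3$. Theorem \ref{th:weighted} gives
an equally simple estimator with a guarantee that depends on neither the
parameter nor the dimension. The proof of the first result follows the
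Fisher information along a ray of parameters. Differential equations for
the Bingham normalizing constant are used for computation by
\citet{SK15}, and comparison arguments for such equations are a classical
source of Bessel function inequalities \citep[e.g.,][]{Bar15}. Here a
matrix comparison is needed.

\section{Background on the Bingham distribution}
\label{sec:background}
Write the density on the unit sphere in $\mathbb{R}^q$ as
$$
f(z)\propto\exp\{-V(z)\},\qquad V(z)=z^TAz,
$$
where the symmetric matrix $A$ is defined up to a multiple of the
identity. All the estimators below are equivariant, so we take the true
value to be $A=\diag(a_i)$ with $a_1\le\cdots\le a_q$. Set $\alpha=q/2$ and
$$
v_i=z_i^2,\quad m_i=E(v_i),\quad \nu_i=\frac1{2m_i},\quad
P_{ij}=E(v_iv_j),\quad g_{ij}=\frac{m_im_j}{P_{ij}}-1 .
$$
Let $\nabla$ and $\Delta$ be the gradient and Laplace-Beltrami operator on
the sphere, and define
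$$
\Gamma(u,w)=\tfrac14(\nabla u)^T\nabla w,\qquad
Lu=\tfrac14\Delta u-\Gamma(V,u).
$$
Stokes' Theorem gives $E(uLw)=-E\Gamma(u,w)$. For quadratic forms
$h_B=z^TBz$,
\begin{equation}
\label{eq:calculus}
\tfrac14\Delta h_B=\tfrac12\tr B-\alpha h_B,\qquad
\Gamma(h_B,h_C)=h_{(BC+CB)/2}-h_Bh_C .
\end{equation}

There is also an identity for each pair $i\ne j$. Put
$$
\xi_{ij}=\tfrac12(v_i-v_j)-(a_j-a_i)v_iv_j .
$$
For a polynomial $u(v)$, the derivative of $z_iz_juf$ along rotations of
the $(i,j)$ plane integrates to zero. With $\partial_i=\partial/\partial
v_i$, this says that
\begin{equation}
\label{eq:stein}
E(\xi_{ij}u)=E\{v_iv_j(\partial_i-\partial_j)u\}.
\end{equation}
The case $u=1$ is the familiar relation $m_i-m_j=2(a_j-a_i)P_{ij}$, or
\begin{equation}
\label{eq:pair}
a_j-a_i=(\nu_j-\nu_i)(1+g_{ij}).
\end{equation}
In particular $m_1\ge\cdots\ge m_q$. When a pair $i<j$ is under
discussion, write
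$$
r=m_i+m_j,\qquad R=(m_i-m_j)/r .
$$

\begin{lem}
\label{lem:pair}
For $i<j$ we have $g_{ij}\le1$. If $R\le2/3$, then $g_{ij}\le1-R^2$.
\end{lem}

\begin{proof}
Let $A_1=I_1/I_0$ be the usual ratio of Bessel functions, and let
$\kappa_*(s)=s(2-s^2)/(1-s^2)$ be the approximation to its inverse proposed
by \citet{Ban05}. We first check that
$\kappa\le\kappa_*\{A_1(\kappa)\}$. Both sides vanish at $\kappa=0$.
Wherever $\kappa_*(A_1)\le\kappa$, the equation $A_1'=1-A_1^2-A_1/\kappa$
shows that the derivative of $\kappa_*\{A_1(\kappa)\}$ is at least
$(2-A_1^2+A_1^4)/(2-A_1^2)>1$. Hence the inequality can never fail.

By continuity we may assume that $\kappa=(a_j-a_i)/2>0$. Put
$\rho=v_i+v_j$. Given the other coordinates, $(v_i-v_j)/\rho$ is the cosine
of a von Mises angle with concentration $\kappa\rho$. This fact and
(\ref{eq:pair}) give
$$
\kappa rR=E\{\kappa\rho A_1(\kappa\rho)\},\qquad
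1+g_{ij}=\kappa r(1-R^2)/R .
$$
Since $\kappa_*(s)\le2s/(1-s^2)$, the function $\tau A_1(\tau)$ lies above
the convex function $(1+\tau^2)^{1/2}-1$. Jensen's inequality yields
$\kappa r\le2R/(1-R^2)$, which is the first claim.

For the second, use the lower bound $\chi(\tau)=\tau\kappa_*^{-1}(\tau)$
for $\tau A_1(\tau)$. At $\tau=\kappa_*(s)$,
$$
\chi'(\tau)=1-(1-s)^2\left\{1-\frac{s^2(2+2s+s^2)}{2-s^2+s^4}\right\}.
$$
This increases with $s$ up to the root of $2s^3+3s^2=2$, which lies in
$(2/3,0.7)$, and is at least 1 from there on. So if $R\le2/3$, the tangent
to $\chi$ at $\tau_0=\kappa_*(R)$ lies below $\chi$, and
$\kappa rR\ge\tau_0R+\chi'(\tau_0)(\kappa r-\tau_0)$. As
$\chi'(\tau_0)>R$, it follows that $\kappa r\le\tau_0$, as required.
\end{proof}

\section{The score matching estimator and its efficiency}
\label{sec:sme}
On the space of quadratic forms $h$ with $E(h)=0$, define
$$
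\I(h)=E(h^2),\qquad W(h)=E\Gamma(h,h),\qquad U(h)=E\{(Lh)^2\},
$$
and use the same letters for the matrices of these forms. Thus $\I$ is the
Fisher information. The score matching estimator sets the sample mean of
$Lh$ to zero for every $h$, and its asymptotic covariance matrix is
$\Omega=W^{-1}UW^{-1}$ \citep{FL15}. The asymptotic relative efficiency for
the least favourable contrast is
$$
\ARE(A)=\min_{c\ne0}\ \frac{c^T\I^{-1}c}{c^T\Omega c}.
$$

The density is unchanged when any $z_i$ changes sign, so $\I$, $W$ and $U$
have a common block diagonal structure. The \emph{concentration block}
consists of the functions $\sum b_iv_i$ with $\sum m_ib_i=0$. Each function
$2z_iz_j$ $(i<j)$ spans an \emph{orientation block}.

The hybrid estimator rotates the data to the principal axes of the sample
scatter matrix and then uses only the equations for the concentration
block. Whenever it is discussed we assume that the $a_i$ are distinct. Its
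axes are the maximum likelihood estimates. Their estimation has no
first-order effect on the concentration equations, because the derivative
of a function of $v$ along rotations of the $(i,j)$ plane is odd in $z_i$
and has mean zero. The same symmetry makes the two sets of estimates
asymptotically independent. Hence the efficiency of the hybrid estimator
is that of the concentration block.

\begin{thm}
\label{th:main}
Let $q\ge3$. For both the full and the hybrid score matching estimators,
$\ARE(A)>2/q$ for every $A$, and
$$
\inf_A\ \ARE(A)=2/q .
$$
\end{thm}

To see that the constant cannot be increased, take
$A=\diag(0,0,t,\ldots,t)$ and $h=v_1-v_2$. By symmetry in the first two
coordinates, $h$ spans a block of its own. Equation (\ref{eq:calculus})
gives
\begin{equation}
\label{eq:girdle}
-Lh=(\alpha-V)h .
\end{equation}
As $t\to\infty$, Laplace's method shows that $(h,2V)$ converges, with all
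its moments, to $(\cos2\phi,\chi^2_{q-2})$, where $\phi$ is uniform and the
components are independent. The factor $\alpha-V$ has limiting mean 1 and
variance $\alpha-1$. Therefore $W(h)^2/\{\I(h)U(h)\}\to1/\alpha=2/q$. The
efficiency of the concentration block is continuous in the $a_i$, so the
same value is approached with distinct $a_i$.

The lower bound is proved in the next three sections.

\section{Reduction to a matrix inequality}
\label{sec:reduction}
Although $(Lh)^2$ has degree eight, its mean can be expressed through
fourth moments. Let $h=h_B$ have mean zero and put
$C=(2BAB-AB^2-B^2A)/4$. From (\ref{eq:calculus}),
\begin{align*}
\Gamma\{h,\Gamma(V,h)\}&=\Gamma\{V,\Gamma(h,h)\}+h_C,\\
\tfrac14E\{\Delta\Gamma(h,h)\}&=\tfrac12\tr B^2+\alpha\I(h)-(\alpha+2)W(h).
\end{align*}
Also $U(h)=-E\Gamma(h,Lh)=\alpha W(h)+E\Gamma\{h,\Gamma(V,h)\}$, and
$E\Gamma(V,u)=E(\Delta u)/4$ for any smooth $u$. Combining these gives
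\begin{equation}
\label{eq:U}
U(h)=N(h)+\alpha\I(h)-2W(h),\qquad N(h)=\tfrac12\tr B^2+E(h_C).
\end{equation}

In each block choose a basis that is orthonormal for
$\I(h)+W(h)=E(z^TB^2z)$. Let $J$ be the matrix of $\I$ in this basis, put
$H=J^{-1}$, and let scalars stand for multiples of the identity. Then
$W=1-J$ and $U=N+(\alpha+2)J-2$. The required bound $U<\alpha WHW$ becomes
\begin{equation}
\label{eq:target}
F(H)>N,\qquad F(H)=\alpha H-2(\alpha-1)-2H^{-1}.
\end{equation}

For an orientation block these quantities are scalars, and
(\ref{eq:pair}) gives
\begin{equation}
\label{eq:orient}
H=\frac{r}{4P_{ij}}=\frac{1+g_{ij}}{r(1-R^2)},\qquad N=\frac1r+R^2H .
\end{equation}
For the concentration block, if $u$ is the coordinate vector of
$\sum b_iv_i$, then
$$
u^Tu=\sum m_ib_i^2,\qquad u^TNu=\tfrac12\sum b_i^2 .
$$
In both cases $N>1$. This is clear in (\ref{eq:orient}). In the
concentration block, $\sum m_ib_i^2$ is a variance, and so
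$\sum m_ib_i^2\le(\max b_i-\min b_i)^2/4\le\sum b_i^2/2$; when $q\ge3$ and
$b\neq0$ the two inequalities cannot both be equalities.

\section{Moments along a ray}
\label{sec:ray}
Replace $A$ by $tA$, $t>0$, and let a dot denote $t\,d/dt$. All symbols,
including $a_i$ and $V$, refer to the current value of $t$. The derivative
of the mean of a fixed function is minus its covariance with $V$. Put
$\lambda_i=\dot m_i/m_i$. The equations $E(Lv_i)=0$ and
$E\{L(v_iv_j)\}=0$ become
\begin{align}
\lambda_i&=\nu_i-\alpha-a_i+E(V),\label{eq:lambda}\\
\dot P_{ij}&=\tfrac14(m_i+m_j)+m_i1_{\{i=j\}}
-P_{ij}\{1+\tfrac12(\nu_i+\nu_j-\lambda_i-\lambda_j)\}.\label{eq:Pdot}
\end{align}
Together with (\ref{eq:pair}) they imply that, for $i\ne j$,
\begin{equation}
\label{eq:gdot}
\lambda_i-\lambda_j=(\nu_j-\nu_i)g_{ij},\qquad
\dot g_{ij}=(1+g_{ij})(1+\lambda_i-\nu_jg_{ij}).
\end{equation}

The key observation is that the matrix $N$ in the variance formula
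(\ref{eq:U}) also governs the evolution of the Fisher information. In every
block, for a suitable choice of basis,
\begin{equation}
\label{eq:Jdot}
\dot J=1-J-\tfrac12(NJ+JN).
\end{equation}
For an orientation block, (\ref{eq:Pdot}) gives
$\dot J=1-J-J\{\nu_i+\nu_j+R(\lambda_i-\lambda_j)\}/2$. By
(\ref{eq:gdot}) the coefficient of the last $J$ is
$(1+g_{ij}R^2)/\{r(1-R^2)\}=N$.

For the concentration block, let $e=(m_i^{1/2})$,
$G=(P_{ij}/(m_im_j)^{1/2})$ and $\mathcal D=\diag(\nu_i)$. Then $Ge=e$, and
(\ref{eq:Pdot}) reads
$$
\dot G=1-G-\tfrac12\{\mathcal D(G-ee^T)+(G-ee^T)\mathcal D\}.
$$
Let the columns of $O$ be an orthonormal basis of $e^\perp$, evolving by
$\dot O=-e\dot e^TO$, and take coordinates $u$ with $Ou=(m_i^{1/2}b_i)$.
Then $J=O^TGO$, $N=O^T\mathcal DO$ and $\dot J=O^T\dot GO$, which proves
(\ref{eq:Jdot}). Differentiating $N$ gives
\begin{equation}
\label{eq:Ndot}
2u^T\dot Nu=-\sum\lambda_ib_i^2-\Big(\sum m_i\lambda_ib_i\Big)
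\Big(\sum b_i\Big).
\end{equation}

It remains to control the rates $\lambda_i$. For $j\ge2$ set
$$
x_j=m_j/m_1,\qquad p_j=1-x_j,\qquad Y_j=\nu_jg_{1j}.
$$
From (\ref{eq:gdot}) and $\sum m_i\lambda_i=0$,
\begin{gather}
\lambda_j=\lambda_1-p_jY_j,\qquad \lambda_1=\sum_{j\ge2}m_jp_jY_j,
\label{eq:rates}\\
\dot Y_j=\nu_j(1+\lambda_1-Y_j)+Y_j(1-x_jY_j).\label{eq:Ydot}
\end{gather}

\begin{lem}
\label{lem:Y}
Let $K=9/5$ if $q=3$ and $K=q/2$ if $q\ge4$. Then $1\le Y_j<K$ for all
$j\ge2$.
\end{lem}

\begin{proof}
As $t\to0$ the distribution becomes uniform and $Y_j\to1$. Rewrite
(\ref{eq:Ydot}) as
$$
\dot Y_j+(\nu_j+x_jY_j)(Y_j-1)=\nu_j\lambda_1+p_jY_j .
$$
While all the $Y_j$ are positive, the right side is nonnegative, so none
can fall below 1. This proves the lower bound.

Next suppose there is a first $t$ at which some $Y_j$ equals $K$. Put
$s=\sum m_i^2$. At that point $\lambda_1\le K(1-s/m_1)$ and
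$K(1-x_jK)/\nu_j=2m_1x_jK(1-x_jK)\le m_1/2$. Hence
$$
m_1\dot Y_j/\nu_j\le m_1+m_1^2/2-Ks .
$$
Now $s\ge m_1^2+(1-m_1)^2/(q-1)$. For $q=3$ the right side is therefore at
most $-(2.2m_1^2-2.8m_1+0.9)<0$, and for $q\ge4$ it is less than
$-(2m_1-1)^2/2$. Thus $\dot Y_j<0$, a contradiction.
\end{proof}

\section{Proof of the efficiency bound}
\label{sec:proof}
As $t\to0$ we have $H\to\alpha+1$ and $N\to\alpha$ in every block, so
$F(H)-N\to\alpha^2(\alpha-1)/(\alpha+1)>0$. Suppose that
(\ref{eq:target}) fails in some block, and consider the first such $t$.
There $F(H)\ge N$, and there is a unit vector $u$ with
$$
F(H)u=Nu,\qquad u^T(\alpha\dot H-2\dot J)u\le u^T\dot Nu .
$$
Since $F$ is increasing, $F(2)=1$ and $N>1$, we have $H>2$.

Equation (\ref{eq:Jdot}) gives $\dot H=H-H^2+(HN+NH)/2$. Replacing $Nu$ by
$F(H)u$ shows that $u^T(\alpha\dot H-2\dot J)u=u^T\Theta u$, where
\begin{align*}
\Theta&=(\alpha H+2J)\{1-H+F(H)\}=(\alpha H+2J)(H-2)(\alpha-1+J)\\
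&=(q-1)\{F(H)-1\}+(H-2)^2\{\alpha(\alpha-1)-J^2\}.
\end{align*}
Here $F(H)-1=(H-2)(\alpha+J)$. Further,
$\alpha(\alpha-1)-J^2\ge(\alpha+J)^2/8$ when $\alpha\ge3/2$ and
$0<J\le1/2$. It follows that
\begin{equation}
\label{eq:contact}
u^T\dot Nu\ge(q-1)T_1+T_2/8,\qquad
T_1=u^T(N-1)u,\quad T_2=\|(N-1)u\|^2>0 .
\end{equation}
We show that $N$ cannot grow this quickly.

\subsection{Orientation blocks}
Equations (\ref{eq:orient}) and (\ref{eq:gdot}) give
$\dot R=Rg_{ij}/r=R(H-N)$, and so
$$
\dot N=-\dot r/r^2+R^2H(1+H-N).
$$
Put $\delta_l=\lambda_1-\lambda_l$, which lies in $[0,K]$ by Lemma
\ref{lem:Y}. Since $\lambda_1=\sum m_l\delta_l$,
$$
-\dot r=m_i\delta_i+m_j\delta_j-r\lambda_1
\le(1-r)(m_i\delta_i+m_j\delta_j)\le Kr(1-r).
$$
Also $N=F(H)$ implies $1+H-N=2-(H-2)(\alpha-1+J)<2$. Hence
$$
\dot N\le K(1/r-1)+2R^2H\le(q-1)(N-1),
$$
contradicting (\ref{eq:contact}).

\subsection{Concentration block}
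By (\ref{eq:Ndot}) and (\ref{eq:rates}), $u^T\dot Nu$ is an explicit
quadratic form in $b$ whose coefficients are linear in the $Y_j$. Lemmas
\ref{lem:pair} and \ref{lem:Y} bound the $Y_j$, and elementary algebra then
gives the following result. The details are in the Appendix.

\begin{lem}
\label{lem:algebra}
In the concentration block, for every $u\ne0$,
$$
u^T\dot Nu\le(q-1)T_1\quad(q\ge4),\qquad
u^T\dot Nu<2T_1+T_2/8\quad(q=3).
$$
\end{lem}

This again contradicts (\ref{eq:contact}). Thus (\ref{eq:target}) holds in
every block for all $t$, and Theorem \ref{th:main} is proved.

\section{A weighted hybrid estimator}
\label{sec:weighted}
\subsection{Definition}
Since $-Lv_i=\sum_{j\ne i}\xi_{ij}$, score matching gives every coordinate
plane the same weight. Equation (\ref{eq:girdle}) shows the drawback: each
direction in which the data are tightly concentrated adds noise to the
equations for the other directions. Weighting is an established device in
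score matching \citep{Hyv07,Barp19,KW26}. The following choice is suited to
the present problem.
\begin{itemize}
\item[(a)] Rotate the data to the principal axes of the sample scatter
matrix.
\item[(b)] For the rotated data, compute the sample means $\hat m_i$ of
$z_i^2$ and $\hat P_{ij}$ of $z_i^2z_j^2$. The $\hat m_i$ are the
eigenvalues of the scatter matrix.
\item[(c)] Subject to $\sum\hat a_i=0$, solve the linear equations
$$
\sum_{j\ne i}\hat m_i\hat m_j
\{\hat m_i-\hat m_j-2\hat P_{ij}(\hat a_j-\hat a_i)\}=0
\quad(i=1,\ldots,q).
$$
\end{itemize}
The coefficient matrix is a weighted graph Laplacian, so the solution is
unique when the $\hat P_{ij}$ are positive. Deleting the factor
$\hat m_i\hat m_j$ recovers the ordinary hybrid estimator.

\begin{thm}
\label{th:weighted}
There is an absolute constant $c>0$ such that the weighted hybrid
estimator has $\ARE(A)\ge c$ for all $q\ge2$ and all $A$ with distinct
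eigenvalues.
\end{thm}

\subsection{A variance inequality}
We use two published facts. First, marginals and convolutions of
log-concave functions are log-concave \citep{Pre73}. Second, under any
log-concave probability measure, every polynomial $h$ of degree at most
two satisfies $(E|h|^6)^{1/6}\le C(E|h|^{1/2})^2$ \citep{CW01}. In this
section $C$ denotes an absolute constant whose value may change.

\begin{lem}
\label{lem:var}
For every Bingham distribution and every $b$,
$\var(\sum b_iv_i)\le C\sum m_i^2b_i^2$.
\end{lem}

\begin{proof}
Take $a_1=0$. Let $\pi$ be the log-concave probability measure for
$\zeta=(z_2,\ldots,z_q)$ with density proportional to $e^{-V}$ on the unit
ball, and put $v_1=1-\|\zeta\|^2$. The Bingham law of $\zeta$ has density
$\psi=v_1^{-1/2}/E_\pi(v_1^{-1/2})$ relative to $\pi$. If $\mu$ is the
median of $v_1$ under $\pi$, the log-concave function $\pi(v_1>\tau)$ is at
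least $2^{-\tau/\mu}$ for $0\le\tau\le\mu$ and at most $2^{-\tau/\mu}$ for
$\tau\ge\mu$. So $E_\pi(v_1^{-3/4})\le C\mu^{-3/4}$,
$E_\pi(v_1^{1/2})\le C\mu^{1/2}$ and $E_\pi(v_1^{-1/2})\ge\mu^{-1/2}/2$.
Consequently
\begin{equation}
\label{eq:psi}
E_\pi(\psi^{3/2})\le C,\qquad E_\pi(\psi^{-1})\le C .
\end{equation}

Next we show, in the spirit of \citet{Efr65}, that the $v_i$ have
nonpositive correlations under $\pi$. Their density on the simplex is
proportional to $\prod k_i(v_i)$, where
$k_i(\tau)=\tau^{\beta_i-1}e^{-a_i\tau}$, $\beta_1=1$ and $\beta_i=1/2$
otherwise. The convolution $k=k_1*\cdots*k_q$ on $(0,\infty)$ is a multiple
of $\int_{\|\zeta\|^2\le\tau}e^{-V}d\zeta$ and so is log-concave. For
$i\neq j$, so is $S=k*e^{-a_i\tau}*e^{-a_j\tau}$. Since
$\tau k_i=\beta_ik_i*e^{-a_i\tau}$, evaluation at $\tau=1$ gives
$$
kE_\pi(v_i)=\beta_i(S'+a_jS),\quad kE_\pi(v_iv_j)=\beta_i\beta_jS,\quad
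k=S''+(a_i+a_j)S'+a_ia_jS .
$$
Hence $k^2\cov_\pi(v_i,v_j)=\beta_i\beta_j(SS''-S'^2)\le0$.

Let $h=\sum b_iv_i$. Because $\sum v_i=1$,
$$
\var_\pi(h)=-\sum_{i<j}\cov_\pi(v_i,v_j)(b_i-b_j)^2
\le2\sum b_i^2\var_\pi(v_i)\le C\sum b_i^2\{E_\pi(v_i^{1/2})\}^4 .
$$
By (\ref{eq:psi}),
$\{E_\pi(v_i^{1/2})\}^2\le E_\pi(v_i\psi)E_\pi(\psi^{-1})\le Cm_i$. Finally,
H\"older's inequality gives
$\var(h)\le\{E_\pi(h-E_\pi h)^6\}^{1/3}\{E_\pi(\psi^{3/2})\}^{2/3}
\le C\var_\pi(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:weighted}}
As in Section \ref{sec:sme}, only the concentration block matters and the
axes may be treated as known. So may the weights, since $E(\xi_{ij})=0$.
The combination of the estimating functions with coefficients $b$ is
$$
\xi=\sum_{i<j}\theta_{ij}\xi_{ij},\qquad \theta_{ij}=m_im_j(b_i-b_j).
$$
The asymptotic covariance matrix is $W_*^{-1}U_*W_*^{-1}$, where
$U_*(b)=E(\xi^2)$ and $W_*(b)=\sum_{i<j}m_im_jP_{ij}(b_i-b_j)^2$. These
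forms and $\I(b)=\var(\sum b_iv_i)$ are unchanged when a constant is added
to $b$. We may therefore impose $\sum m_i^2b_i=0$. Put $s=\sum m_i^2$ and
$Q=\sum m_i^2b_i^2$. Lemmas \ref{lem:pair} and \ref{lem:var} give
$$
W_*\ge sQ/2,\qquad \I\le CQ .
$$

To bound $U_*$, let $\phi_i=\sum_j\theta_{ij}v_j$. By (\ref{eq:stein}),
$E(\xi u)=E(\sum v_i\phi_i\partial_iu)$. Take $u=\xi$ and then use
(\ref{eq:stein}) once more to obtain
\begin{align}
U_*&=\sum_{i<j}\theta_{ij}
E\{\xi_{ij}(\phi_i+\phi_j)+\tfrac12(v_j\phi_i-v_i\phi_j)\}\notag\\
&=\tfrac12\sum E(\phi_i^2)-2\sum_{i<j}\theta_{ij}^2P_{ij}.\label{eq:Ustar}
\end{align}
Here $\sum\phi_i^2=Q(\sum m_jv_j)^2+s(\sum m_jb_jv_j)^2$. The two sums in
brackets have means $s$ and 0, and by Lemma \ref{lem:var} their variances
are at most $Cs^2$ and $CsQ$. Thus $U_*\le Cs^2Q$. In a basis orthonormal
for $Q$, we conclude that $W_*^{-1}U_*W_*^{-1}\le C$ and $\I^{-1}\ge1/C$.
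This proves the theorem.

\section{Discussion}
\label{sec:discussion}
For axes in three dimensions, the asymptotic variance of the score
matching estimator is always less than $3/2$ times that of maximum
likelihood. For unit quaternions, which represent rotations, the factor is
2. Theorem \ref{th:main} does not extend to $q=2$. There the model is a von
Mises distribution for the doubled angle, and the figure of about 78\% in
\citet{MKL16} applies to the concentration parameter.

Those authors anticipated high efficiency for concentrated distributions
that are close to normal. Theorem \ref{th:main} shows that concentration
alone is not enough, since concentration about a great circle is the worst
case. The cause is different from the bottlenecks studied by
\citet{KHR22}. The limiting law is uniform on a circle, and the loss comes
from the random factor in (\ref{eq:girdle}).

Weighting removes this loss. For the contrast $v_1-v_2$ in the girdle
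limit, with the axes treated as known, we have $\I\to1/2$, $W_*\to1/8$ and,
from (\ref{eq:Ustar}), $U_*\to1/32$. The efficiency therefore tends to 1 in
place of $2/q$.

All the results concern the limit of large samples with $q$ and $A$ fixed.
The proof of Theorem \ref{th:weighted} does not give a useful numerical
value for $c$, and the best value remains to be found.

\section{Appendix}
This section proves Lemma \ref{lem:algebra}. The index $i$ runs from 1 to
$q$, and $j,l$ run from 2 to $q$. We have $b_1=-\sum x_jb_j$ and
$\sum b_i=\sum p_jb_j$. From (\ref{eq:Ndot}), (\ref{eq:rates}) and
$N=O^T\mathcal DO$,
\begin{gather}
2u^T\dot Nu=\sum p_jY_jb_j^2-\lambda_1\sum b_i^2
+\Big(\sum m_jY_jp_jb_j\Big)\Big(\sum p_jb_j\Big),\tag{A1}\label{A1}\\
2T_1=\sum(1-2m_i)b_i^2,\qquad
4T_2=\sum\frac{(1-2m_i)^2}{m_i}b_i^2-\Big(\sum b_i\Big)^2.\tag{A2}\label{A2}
\end{gather}

\subsection{The case $q\ge4$}
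Put $d=q-1\ge3$, so that $K=(d+1)/2$. Let $X=\sum x_j$ and
$\gamma_j=m_jY_j=g_{1j}/2$, so that $0<\gamma_j\le1/2$. In the last term of
(\ref{A1}) use $p_jb_jp_lb_l\le p_j^2b_j^2/4+p_l^2b_l^2$ for $j\ne l$. As
$b_1^2\le X\sum x_jb_j^2$, we obtain
$$
2(dT_1-u^T\dot Nu)\ge\sum\{C_j+\min(k,0)x_jX\}b_j^2,
$$
where $k=d(1-2m_1)+\lambda_1$ and
$$
C_j=d(1-2m_j)+\lambda_1-p_jY_j
-p_j^2\Big\{\sum\gamma_l+(d-1)\gamma_j/4\Big\}.
$$
We show that each coefficient is nonnegative. Fix $j$, drop that subscript,
and put $y=X-x\le d-1$ and $D=(d-1)\gamma/4+y/2$. Since
$\lambda_1=\sum\gamma_lp_l$ and $p_l-p^2\ge-p^2x_l$,
\begin{equation}
C\ge d(p+y)/(1+X)-pY+\gamma px-p^2D .\tag{A3}\label{A3}
\end{equation}

Suppose $X\ge1$. Then $k\ge0$ and $(p+y)/(1+X)\ge p$, so it is enough that
$pD\le(d-1)/2$. This is immediate if $y\le3(d-1)/4$. Otherwise
$\gamma\le xK/(1+y)\le x$, and $pD\le(d-1)(x/4+p/2)\le(d-1)/2$.

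Suppose $X<1$. Use $k\ge\gamma p-d(1-X)/(1+X)$, $\gamma(1+X)=xY$ and
$(p+y)(1+x)=p(1+X)+2xy$ in (\ref{A3}) to get
\begin{align*}
C+kxX&\ge p^2\{d+dxy/p^2-(1+x)Y-D\},\\
(1+x)C&\ge p\{d+dxy/p-(1+x)Y-D\}.
\end{align*}
Both are nonnegative provided that
\begin{equation}
(1+x)Y+(d-1)/8+y/2-dxy/p\le d .\tag{A4}\label{A4}
\end{equation}
There are three ranges for $x$.
\begin{itemize}
\item[(a)] If $x\le1/4$, replace $Y$ by $K$ and $p$ by 1. The left side of
(\ref{A4}) becomes bilinear on $[0,1/4]\times[0,1]$, and its values at the
vertices are at most $\max(5d+7,6d+4)/8\le d$.
\item[(b)] If $1/4\le x\le1/2$, use $Y\le K$, $xY\le3/4+y/2$ and
$dx/p\ge1$. The left side is at most $(5d+9)/8\le d$.
\item[(c)] If $x\ge1/2$, use $(1+x)Y\le(1+x)(1+X)/(2x)\le9/4+3y/2$ and
$dx/p\ge3$. The left side is at most $(d+17)/8\le d$.
\end{itemize}

\subsection{The case $q=3$}
Write $x=x_2$ and $y=x_3$, so that $0<y\le x\le1$. Put $p=1-x$,
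$\bar p=1-y$, $M=1+x+y$ and $w=x+y-1$. By (\ref{A1}) and (\ref{A2}),
$$
2M(2T_1+T_2/8-u^T\dot Nu)=\Phi_{22}b_2^2+2\Phi_{23}b_2b_3+\Phi_{33}b_3^2,
$$
where
\begin{align*}
\Phi_{22}&=2\{(1+x)p^2+y(1+x^2)\}+\{w^2x^2+(p+y)^2/x-Mp^2\}/16\\
&\qquad-Y_2p\{(1+x)^2p+y\}+Y_3\bar py(1+x^2),\\
\Phi_{23}&=kxy-p\bar p\{M/16+(xY_2+yY_3)/2\},\\
k&=2w+w^2/16+xpY_2+y\bar pY_3,
\end{align*}
and $\Phi_{33}$ is obtained from $\Phi_{22}$ by exchanging $(x,Y_2)$ with
$(y,Y_3)$. Recall that $1\le Y_j\le1.8$. We prove that
\begin{gather}
\Phi_{22}\ge\max\{2.1y/(1+x)^2,\ 3xy\},\tag{A5}\label{A5}\\
\Phi_{33}\ge\max\{(1+x)^2/(18y),\ 1.5xy\},\tag{A6}\label{A6}\\
-0.34\le\Phi_{23}\le2.1xy.\tag{A7}\label{A7}
\end{gather}
Since $2.1/18>0.34^2$ and $4.5>2.1^2$, these bounds give
$\Phi_{22}\Phi_{33}>\Phi_{23}^2$, and the form is positive definite.

\emph{Proof of (\ref{A5}).} Put $\eta=(1+x)Y_2-2\le1.8x-0.2$. Collecting
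terms gives
$$
\Phi_{22}=(1+x)\{p^4/(16x)-\eta p^2\}+yD,
$$
where now
$$
D\ge(1+x^2)(3-y)-1.8p+(2/x-3+2x-3x^2+2x^3+y/x)/16 .
$$
If $x\le1/5$, then $\eta\le0.16<p^2/(16x)$ and $D\ge1+1/(8x)$. This
suffices, because $\{1+1/(8x)\}(1+2x)\ge9/4$.

If $x\ge1/5$, the bound for $D$ is smallest at $y=x$, where it equals
$$
D_0(x)=1/(8x)+1.075+0.925x+2.8125x^2-0.875x^3 .
$$
This function is convex, and its tangent at $x=1/4$ shows that
$D_0\ge1.96$ on $[1/5,1]$. For the pair $(1,2)$ we have
$R=(1-x)/(1+x)\le2/3$. Lemma \ref{lem:pair} gives $Y_2\le2M/(1+x)^2$, that
is, $(1+x)\eta\le2y$. For $0\le\theta\le1$, completing a square gives
$p^4/(16x)\ge\theta\eta p^2-4\theta^2x\eta^2$. Hence
$$
\Phi_{22}/y\ge D_0(x)-2(1-\theta)p^2-8\theta^2x(1.8x-0.2),
$$
a bound which holds trivially when $\eta\le0$. With $\theta=0$,
$$
\Phi_{22}/y-3x\ge1/(8x)+1.86x-0.925>0 .
$$
For the other part of (\ref{A5}), we need to choose $\theta$ so that
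$$
2(1-\theta)p^2+8\theta^2x(1.8x-0.2)+2.1/(1+x)^2\le1.96 .
$$
The left side is convex in $x$, so the following values at the endpoints,
rounded upwards, complete the check.
\begin{center}
\begin{tabular}{cccc}
Interval for $x$ & $\theta$ & Left endpoint & Right endpoint\\
$[0.20,0.27]$ & 1 & 1.715 & 1.920\\
$[0.27,0.37]$ & 0.6 & 1.951 & 1.933\\
$[0.37,1]$ & 0 & 1.913 & 0.525
\end{tabular}
\end{center}

\emph{Proof of (\ref{A6}).} Discard $w^2y^2$, use $Y_3\le1.8$ and
$Y_2\ge1$, and note that $1/16-1/18=1/144$. This gives
$\Phi_{33}\ge(1+x)^2/(18y)+1.5xy^2+\epsilon(x)$, where
\begin{align*}
\epsilon(x)&=(1+y)\bar p^2(0.2-1.8y)+x\{0.2+1.8y+0.5y^2+p(1+y^2)\}\\
&\qquad-(2+2x-y+M\bar p^2)/16+(1+2x)/(144y).
\end{align*}
The function $\epsilon$ is concave on $[y,1]$. At the endpoints,
\begin{align*}
\epsilon(1)&\ge0.025+0.05y+2.1y^2+1.9375y^3-1.8y^4>0,\\
\epsilon(y)/y&\ge\frac1{144y^2}+2.5875y+\frac{0.026}y+y^2(3.375-2.8y)-0.8625 .
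\end{align*}
The last expression is clearly positive for $y\ge1/3$. For $y\le1/3$ it is
positive because the arithmetic-geometric mean inequality gives
$1/(144y^2)+2.5875y\ge0.67$ and $0.026/y+2.4y^2\ge0.22$. Thus
$\epsilon\ge0$, which proves the first bound in (\ref{A6}). The second
follows from $(1+x)^2\ge4x$ and $2/(9y^2)+1.5y\ge1.5$.

\emph{Proof of (\ref{A7}).} Since $w=y-p$ and $-2p+p^2/16+1.8xp\le0$, we
have $k\le3.8y-1.7375y^2<2.1$. This is the upper bound. For the lower
bound put $\sigma=x+y$. As $M+p+\bar p=3$, we have $Mp\bar p\le1$, and so
$$
-\Phi_{23}\le\tfrac1{16}+2xy(1-\sigma)+\tfrac12Y_2px(1-y-2xy)
+\tfrac12Y_3\bar py(1-x-2xy).
$$
First suppose $1-x-2xy<0$. Then $x>1/2$ and the last term can be
discarded. If $y\ge1/2$ the two middle terms can be discarded too. If
$y<1/2$, the bound is at most $1/16+y/2+0.225(1-2y)\le0.3125$.

Otherwise both $Y_j$ have nonnegative coefficients and $\sigma\le1$.
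Setting $Y_j=1.8$ gives
$$
-\Phi_{23}\le\tfrac1{16}+0.9\sigma(1-\sigma)
+xy(2-2.9\sigma+1.8\sigma^2-3.6xy).
$$
For $2/3\le\sigma\le1$ this is at most $1/16+0.2+xy(0.9-3.6xy)<0.32$. For
$\sigma\le2/3$ it increases with $xy$ on $[0,\sigma^2/4]$. Writing
$\sigma=1/2+\tau$, it is then at most
$$
\tfrac1{16}+(\tfrac14-\tau^2)\{0.9+\sigma(2-0.9\sigma)/4\}
\le\tfrac1{16}+(1.09375+0.275\tau)/4-0.9\tau^2<0.34 .
$$
This completes the proof of Lemma \ref{lem:algebra}.

\end{document}
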